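\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[center]{titlesec}
\titleformat{\section}[hang]{\normalfont\scshape}{\thesection.}{.5em}{\filcenter}[]
\titleformat{\subsection}[hang]{\normalfont\scshape}{\thesubsection.}{.5em}{\filcenter}[]
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Exact Controllability to the Steady State of Repairable Systems with Degraded States by Scalar Repair Efforts}
\author{Claude}
\date{Autonomous unpublished manuscript}
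\maketitle

\begin{abstract}
In this work, we study repairable systems with one good state and finitely many repair states ordered by severity. Each repair state is entered at the same rate from all milder states, and the maximum repair time $L$ is finite. The repair rates are $\mu_i(x)+u_i(t)b_i(x)$, so that each repair state has only one scalar control. The profiles $b_i$ are prescribed: they are nonzero, satisfy $0\le b_i\le\mu_i$, and have locally bounded variation subject to a growth condition at $L$. We prove that every initial distribution can be steered exactly to the steady state with $|u_i|\le\varepsilon$, in a time of the optimal order $\ln(1/\varepsilon)$. No spectral condition is imposed. The linearized system can lose modes, but we show that it loses only finitely many and that terms of order at most three always recover them. When no mode is lost, the threshold time for local controllability is $L$. For profiles of bounded variation, a whole neighborhood of the steady state in a weighted Lipschitz class is reachable.
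\end{abstract}

\section{Introduction}
A maintenance facility can seldom redesign its repair procedure from one instant to the next. What it can usually decide is how hard to work. We ask whether this freedom suffices to bring a repairable system exactly to its steady state in finite time. From that time on, the system keeps its designed availability with no further intervention.

We consider a device with a good state $0$ and repair states $1,\dots,n$ of increasing severity, the last of which is the failed state. It is governed by
\begin{equation}\label{system}
\left\{\begin{array}{l}
\displaystyle\dot p_0(t)=-\Lambda_0p_0(t)+\sum_{i=1}^n\int_0^L\big(\mu_i(x)+u_i(t)b_i(x)\big)p_i(x,t)\,dx,\\[3mm]
\displaystyle\frac{\partial p_i}{\partial t}+\frac{\partial p_i}{\partial x}=-\big(\mu_i(x)+u_i(t)b_i(x)+\Lambda_i\big)p_i,\qquad i=1,\dots,n,
\end{array}\right.
\end{equation}
with boundary conditions
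\begin{equation}\label{BC}
p_i(0,t)=\lambda_ia_{i-1}(t),\qquad\text{where}\quad a_i(t)=p_0(t)+\sum_{j=1}^i\int_0^Lp_j(x,t)\,dx,
\end{equation}
and initial conditions
\begin{equation}\label{IC}
p_0(0)=\phi_0,\qquad p_i(x,0)=\phi_i(x).
\end{equation}
Here
\begin{enumerate}[1)]
\item $\lambda_i>0$ is the rate of passing to state $i$ from any state $j<i$, and $\Lambda_i=\sum_{j>i}\lambda_j$;
\item $\mu_i(x)\ge0$ is the nominal repair rate at elapsed repair time $x\in[0,L)$, with $L<\infty$ and
\begin{equation}\label{mu}
\int_0^l\mu_i\,dx<\infty\quad(l<L),\qquad \int_0^L\mu_i\,dx=\infty;
\end{equation}
\item $u_i(t)\in[-\frac12,\frac12]$ is a measurable control, the \emph{repair effort}, and $b_i$ is a fixed profile with $0\le b_i\le\mu_i$, so that the actual repair rates are nonnegative;
\item $p_0$ is the probability of the good state, $p_i$ is the probability density of state $i$, and $a_{n-1}$ is the availability;
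\item $\vec\phi=(\phi_0,\dots,\phi_n)$ is a \emph{distribution}, by which we mean a nonnegative element of total mass one in $X=\R\times L^1(0,L)^n$.
\end{enumerate}
For $n=2$ and $u_i=0$ this is the three-state model of Gupta and Agarwal \cite{GA}.

Semigroup properties of repairable systems with finite repair time were studied in \cite{Hu}, and optimal repair rates in \cite{BHM,HL}. Adu and Hu took up controllability, for $n=1$ in \cite{AH1} and for $n=2$ in \cite{AH2}, which is our starting point. Their controls are whole functions $\mu_i(x,t)$, given by feedback laws whose gains tend to infinity at the final time. Their theorems are stated for every positive final time. With nonnegative rates a waiting time is unavoidable, because a device that starts in the good state has $p_i(x,t)=0$ for $x>t$. We do not use those theorems. For the related Lotka--McKendrick equation, controllability by additive controls depending on age and time is established in \cite{HMT}, and in \cite{Ol} with nonlocal terms under the Fattorini--Hautus test. A scalar multiplicative control acting equally on all ages gives asymptotic stabilization \cite{KK}.

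Exact controllability by scalar bilinear controls meets a classical obstruction. By Ball, Marsden and Slemrod \cite{BMS}, the reachable set has empty interior in the state space if the control operator is bounded. The positive results of \cite{BL} for Schr\"odinger equations and of \cite{ACU} for parabolic equations assume that the control acts on every mode of the linearized system, with a quantitative lower bound. Lost modes can sometimes be recovered by the power series method of Coron and Cr\'epeau \cite{CoC}; see also \cite{CeC,BM}. In these works the spectrum is well understood. For a general repair time distribution, we have neither explicit eigenvalues nor a gap condition nor a basis of eigenfunctions at our disposal.

Our main result is that \eqref{system} is nevertheless globally exactly controllable to its steady state, by arbitrarily small efforts, in a sufficiently long time. We require only that each $b_i$ be nonzero and satisfy the variation bound \eqref{B} below. For example, the effort may act on an arbitrarily short range of elapsed repair times on which $\mu_i$ is bounded away from zero. It may also multiply the whole nominal rate, if that rate is locally of bounded variation and is monotone and doubling near $L$. To our knowledge, exact controllability by such controls was not known even for $n=1$.

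The paper proceeds as follows. Section \ref{sec2} reduces the system to a cascade of scalar equations. Section \ref{sec3} states and proves the controllability theorems, and Section \ref{sec4} concludes. A Fredholm property used in the proofs is established in the Appendix.

\section{Well-posedness and Asymptotic Behavior}\label{sec2}
Throughout, $\hat f(\zeta)=\int e^{-\zeta x}f(x)\,dx$ denotes the Laplace transform of a function or measure, and functions on $(0,L)$ are extended by zero. The letter $C$ denotes constants that may change from line to line.

The transport equations are understood along characteristics. With $\nu_i(x,t)=\mu_i(x)+u_i(t)b_i(x)+\Lambda_i$, this means
\begin{equation}\label{char}
p_i(x,t)=\begin{cases}\lambda_ia_{i-1}(t-x)\,e^{-\int_0^x\nu_i(s,t-x+s)\,ds},&x<t,\\
\phi_i(x-t)\,e^{-\int_{x-t}^x\nu_i(s,t-x+s)\,ds},&x>t.\end{cases}
\end{equation}

\begin{prop}\label{wp}
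System \eqref{system}--\eqref{IC} has a unique solution, which is a distribution at every time. It is characterized by \eqref{char} together with
\begin{equation}\label{cascade}
a_n=1,\qquad a_{i-1}(t)+\int_0^Lp_i(x,t)\,dx=a_i(t)\quad(1\le i\le n),\qquad p_0=a_0.
\end{equation}
Moreover, with $R_j=\int_0^L(\mu_j+u_jb_j)p_j\,dx$,
\begin{equation}\label{adot}
\dot a_i=-\Lambda_ia_i+\sum_{j>i}R_j.
\end{equation}
\end{prop}
\begin{proof}
Since $\nu_i\ge\mu_i/2$, the function \eqref{char} tends to zero along each characteristic as $x\to L$. Fubini's theorem then gives
\[
\frac{d}{dt}\int_0^L p_i\,dx=\lambda_ia_{i-1}-\Lambda_i\int_0^L p_i\,dx-R_i.
\]
Summing over $i$ shows that the equation for $p_0$ is equivalent to $a_n\equiv1$, and it also yields \eqref{adot}. Equations \eqref{cascade} are Volterra equations of the second kind with bounded kernels. They determine $a_{n-1},\dots,a_0$ in turn. Finally, variation of constants turns \eqref{adot} into a Volterra system with nonnegative data and bounded nonnegative kernels, so $a_i\ge0$.
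\end{proof}

Let $S_i(x)=\exp(-\int_0^x(\mu_i+\Lambda_i)\,ds)$. The steady state $\vec p^{\,*}$ for zero efforts is given by
\begin{equation}\label{steady}
a_n^*=1,\qquad a_{i-1}^*=\frac{a_i^*}{1+\lambda_i\hat S_i(0)},\qquad p_i^*=\lambda_ia_{i-1}^*S_i,\qquad p_0^*=a_0^*.
\end{equation}
We need the following variant of the stability results in \cite{Hu,AH2}.

\begin{prop}\label{stab}
The zeros of $1+\lambda_i\hat S_i$ are nonreal and have negative real parts. Only finitely many lie in any half-plane $\re\zeta\ge-\gamma$. If $n=1$ and $u_1=0$, there are $C,\gamma>0$, independent of the initial distribution, such that
\[
\|p_1(\cdot,t)/p_1^*-1\|_{L^\infty}\le Ce^{-\gamma t},\qquad t\ge L.
\]
\end{prop}
\begin{proof}
The function $1+\lambda_i\hat S_i$ is positive on $\R$ and tends to $1$ at infinity in each such half-plane. Let $f=-S_i'$, which is a probability density. Then $\zeta(1+\lambda_i\hat S_i)=\zeta+\lambda_i-\lambda_i\hat f$. If $\re\zeta\ge0$ and $\zeta\neq0$, then $|\zeta+\lambda_i|>\lambda_i\ge\lambda_i|\hat f(\zeta)|$. This proves the statements on the zeros.

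For $n=1$, the function $w=p_0-p_0^*$ solves $w+\lambda_1S_1*w=g$ on $[0,\infty)$, where $|g|\le1$ and $g=0$ for $t>L$. Choose $\gamma>0$ so that there is no zero in $\re\zeta\ge-\gamma$. The Paley--Wiener theorem \cite[Ch.~2]{GLS} states that a kernel $h\in L^1(0,\infty)$ with $1+\hat h\ne0$ on $\re\zeta\ge0$ has an integrable resolvent. Applied to $h=\lambda_1e^{\gamma x}S_1$, it gives $|w(t)|\le Ce^{-\gamma t}$. Now use \eqref{char}.
\end{proof}

\section{Bilinear Controllability via Scalar Repair Efforts}\label{sec3}

\textbf{Problem Statement.} Given the nominal rates, the profiles and an initial distribution, find a time $t_f$ and small efforts $u_1(t),\dots,u_n(t)$ such that $\vec p(\cdot,t_f)=\vec p^{\,*}$.

As in \cite{AH2}, one may also start from the target. Suppose that a distribution $\vec p^{\,*}$ satisfies \eqref{BC}, and that each $e^{\Lambda_ix}p_i^*$ is absolutely continuous, nonincreasing, positive on $[0,L)$ and zero at $L$. Then $\vec p^{\,*}$ is the steady state of the nominal rates $\mu_i=-(\ln p_i^*)'-\Lambda_i$.

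\subsection{Control design and main results}
We call a profile $b_i$ with $0\le b_i\le\mu_i$ \emph{admissible} if it is right-continuous, not identically zero, and $V_i(y)=b_i(0)+\operatorname{Var}(b_i;[0,y])$ satisfies
\begin{equation}\label{B}
V_i(y)\le C\,\frac{1+\int_0^x\mu_i\,ds}{L-x}\Big(\frac{L-x}{L-y}\Big)^{N},\qquad0\le x\le y<L,
\end{equation}
for some $C$ and $N\ge1$. Since $N$ can be increased, we take it independent of $i$. There are two basic examples.

First, \eqref{B} holds whenever $b_i\in BV(0,L)$, with no condition on $\mu_i$ beyond \eqref{mu}.

Second, let $b_i=\mu_i$, so that the repair rate is $(1+u_i(t))\mu_i(x)$. Suppose that $\mu_i$ is locally of bounded variation on $[0,L)$ and nondecreasing near $L$, and that $\mu_i(L-\eta/2)\le C\mu_i(L-\eta)$ for small $\eta$. For $x\le y$ near $L$ and a suitable $N$, we then have
\[
V_i(y)\le C\mu_i(y)\le C\mu_i(x)\Big(\frac{L-x}{L-y}\Big)^N,\qquad (L-x)\mu_i(x)\le C\int_{2x-L}^x\mu_i\,ds,
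\]
and \eqref{B} follows. This covers $\mu_i=c(L-x)^{-N}$, and in particular uniformly distributed repair times.

\begin{thm}\label{main1}
Let $b_1,\dots,b_n$ be admissible. There is $C>0$ with the following property. For every $\varepsilon\in(0,\frac12]$, every $t_f\ge C\ln(1/\varepsilon)$ and every initial distribution, there are efforts with $\|u_i\|_{L^\infty}\le\varepsilon$ such that
\[
\vec p(\cdot,t_f)=\vec p^{\,*}.
\]
They can be chosen so that at most one is nonzero at any time. The order $\ln(1/\varepsilon)$ cannot be improved as $\varepsilon\to0$.
\end{thm}

Set $k_i(y)=\int_0^{L-y}b_i(s)S_i(s+y)\,ds$ for $0\le y\le L$. We call state $i$ \emph{critical} if $1+\lambda_i\hat S_i$ and $\hat k_i$ have a common zero. Neither $S_i$ nor $k_i$ depends on $\lambda_i$, and $\hat k_i$ has at most countably many zeros. So, with the other data fixed, state $i$ is critical for at most countably many $\lambda_i$. Critical states do occur; see Remark \ref{example}.

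\begin{thm}\label{main2}
Let $b_1,\dots,b_n$ be admissible. For an initial distribution put $\delta=\max_{i\ge1}\|\ln(\phi_i/p_i^*)\|_{L^\infty}$.
\begin{enumerate}[(1)]
\item There is $T_*\ge L$ such that, for each $t_f>T_*$, every initial distribution with $\delta$ sufficiently small can be steered to $\vec p^{\,*}$ at time $t_f$ with $\|u_i\|_{L^\infty}\le C\delta^{1/3^n}$. Here $C$ may depend on $t_f$.
\item If no state is critical, this holds with $T_*=L$ and $\|u_i\|_{L^\infty}\le C\delta$.
\item If $t_f<L$, some initial distributions with arbitrarily small $\delta$ cannot be steered to $\vec p^{\,*}$ at time $t_f$.
\end{enumerate}
\end{thm}

In the noncritical case the threshold time is therefore $L$, however small the supports of the profiles are.

Let $\mathcal W$ be the set of distributions that satisfy \eqref{BC} and have $\ln(p_i/p_i^*)\in W^{1,\infty}(0,L)$ for $1\le i\le n$. We measure distances in $\mathcal W$ by the $W^{1,\infty}$ norms of the differences of these logarithms.

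\begin{thm}\label{main3}
Let $b_1,\dots,b_n$ be admissible and belong to $BV(0,L)$. Then every solution lies in $\mathcal W$ for $t\ge2L$. Conversely, for each $\varepsilon\in(0,\frac12]$ there are a time $t_f$ and a neighborhood of $\vec p^{\,*}$ in $\mathcal W$ such that every initial distribution can be steered to every point of that neighborhood at time $t_f$, with $\|u_i\|_{L^\infty}\le\varepsilon$.
\end{thm}

\subsection{Logarithmic formulation}
Until Section \ref{proofs} we fix one index $i$ and write $\lambda=\lambda_i$, $b=b_i$, $V=V_i$, $u=u_i$, $\mu=\mu_i+\Lambda_i$ and $M(x)=\int_0^x\mu\,ds$. Define a probability measure on $[0,L)$, with an atom at $0$, by
\[
\pi=\pi_0\delta_0+\pi_1(x)\,dx,\qquad\pi_0=\frac{a_{i-1}^*}{a_i^*},\qquad\pi_1=\frac{p_i^*}{a_i^*}=\lambda\pi_0e^{-M}.
\]
Thus $\hat\pi=\pi_0(1+\lambda\hat S_i)$. Put $k=\lambda\pi_0k_i$. This function is nonincreasing on $[0,L]$, and
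\[
m_1:=k(0)=\int_0^Lb\pi_1\,dx\in(0,\infty).
\]

If $p_i=p_i^*e^{\theta}$, the transport equation becomes linear in the pair $(\theta,u)$:
\begin{equation}\label{transport}
\theta_t+\theta_x=-u(t)b(x),\qquad\theta(0,t)=\omega(t),
\end{equation}
where $\omega=\ln(a_{i-1}/a_{i-1}^*)$. All the nonlinearity is now in the $i$th equation of \eqref{cascade}, which reads
\begin{equation}\label{F}
\F(\theta)(t):=\int\big(e^{\theta(x,t)}-1\big)\,\pi(dx)=\frac{a_i(t)}{a_i^*}-1.
\end{equation}

For $T>L$ let $\rho(t)=(T-t)^K$ with $K=N+1$. If $b\in BV(0,L)$ we also allow $K=0$, that is, $\rho\equiv1$. Everything below holds for either choice.

Let $\widetilde Z_T$ be the Banach space of solutions $\theta$ of \eqref{transport} on $[0,T]$, with initial value in $L^\infty(0,L)$ and Lipschitz $\omega$, such that
\[
|\omega|+|\omega'|+|u|\le C\rho\quad\text{a.e.},\qquad|\theta(\cdot,t)|\le C\rho(t)(1+M)\quad\text{for all }t\in[0,T].
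\]
The norm is the least such $C$. We regard $\theta(\cdot,t)$ as defined $\pi$-almost everywhere, with value $\omega(t)$ at $x=0$. Let $\widetilde Y_T$ be the Banach space of Lipschitz functions on $[0,T]$ with $|g|+|g'|\le C\rho$, normed in the same way. We shall mostly use the closed subspaces
\[
Z_T=\{\theta\in\widetilde Z_T:\theta(\cdot,0)=\theta(\cdot,T)=0\},\qquad Y_T=\{g\in\widetilde Y_T:g(0)=g(T)=0\}.
\]
Their elements are extended by zero to $t\in\R$. A delay by $\tau\ge0$ maps $Z_T$ and $Y_T$ boundedly into $Z_{T'}$ and $Y_{T'}$ whenever $T'\ge T+\tau$. For $\theta\in Z_T$ and all $t\in\R$,
\begin{equation}\label{theta}
\theta(x,t)=\omega(t-x)-\int_0^xb(s)u(t-x+s)\,ds.
\end{equation}

\begin{prop}\label{analytic}
The map $\F(\theta)=\sum_{j\ge1}\frac1{j!}\int\theta^j\,d\pi$ is analytic from a neighborhood of $0$ in $\widetilde Z_T$ to $\widetilde Y_T$.
\end{prop}
\begin{proof}
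Let $\Theta$ be a product of $j$ elements of the unit ball of $\widetilde Z_T$. Since $\pi_1\Theta\to0$ as $x\to L$, integration along characteristics gives
\begin{equation}\label{deriv}
\frac{d}{dt}\int\Theta\,d\pi=\pi_0\frac{d}{dt}\Theta(0,t)+\pi_1(0)\Theta(0,t)+\int_0^L\big[(\partial_t+\partial_x)\Theta-\mu\Theta\big]\pi_1\,dx.
\end{equation}
The bracket is bounded by $(j+1)\mu(1+M)^j\rho^j$. Also $e^{-M}(1+M)^j\le e\,j!$ and $\int_0^L\mu e^{-M}(1+M)^j\,dx\le e\,j!$. Hence the $j$-linear map $\int\Theta\,d\pi$ has norm at most $C^jj!$.
\end{proof}

\subsection{The linearized problem}
Write $\Lop\theta=\int\theta\,d\pi$ for the derivative of $\F$ at $0$. By \eqref{theta},
\begin{equation}\label{L}
\Lop\theta=\pi*\omega-k*u,\qquad\theta\in Z_T.
\end{equation}
Let $\Sigma$ be the set of common zeros of $\hat\pi$ and $\hat k$. We call them the \emph{lost modes}. Let $\E$ be the space of real exponential polynomials $\xi$ such that
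\begin{equation}\label{E}
\int\xi(t+x)\,\pi(dx)=\int_0^L\xi(t+y)k(y)\,dy=0,\qquad t\in\R.
\end{equation}
If a term $P(t)e^{-rt}$ with $P\neq0$ occurs in some $\xi\in\E$, its leading coefficient in \eqref{E} shows that $r\in\Sigma$. Conversely, the real and imaginary parts of $e^{-rt}$ belong to $\E$ for $r\in\Sigma$. We denote by $[g]\in\E^*$ the functional $\xi\mapsto\int g\xi\,dt$.

\begin{prop}\label{linear}
The space $\E$ is finite-dimensional, and so $\Sigma$ is finite. For every $T>L$,
\[
\Lop Z_T=\{g\in Y_T:[g]=0\},
\]
and $\Lop$ has a bounded linear right inverse $\mathcal R\colon\Lop Z_T\to Z_T$.
\end{prop}
\begin{proof}
In the Appendix we construct, for every $T>L$, a Banach space $U_0$ and a bounded linear map $J\colon U_0\to Z_T$ such that
\begin{equation}\label{fredholm}
\Lop J\colon U_0\to Y_T\quad\text{is a Fredholm operator.}
\end{equation}
Hence $\Lop Z_T$ is closed and has finite codimension in $Y_T$. A bounded right inverse exists on $\Lop JU_0$, and we extend it over a finite-dimensional complement in $\Lop Z_T$. By \eqref{L}, the space $\E$ annihilates $\Lop Z_T$, so $\dim\E<\infty$.

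We identify the annihilator by an argument of compactness--uniqueness type (cf.\ \cite{Ol}). Take an element of $Y_T^*$ vanishing on $\Lop Z_T$, and let $\xi\in\mathcal D'(0,T)$ be its restriction to test functions. Fix $\eta\in(0,T-L)$. For $\varphi\in C_c^\infty(0,\eta)$ put
\[
\xi_\varphi(t)=\xi\big(\varphi(\cdot-t)\big),\qquad0\le t\le T-\eta.
\]
If $\theta\in Z_{T-\eta}$, its time convolution $\varphi*\theta$ lies in $Z_T$, and $\Lop(\varphi*\theta)=\varphi*\Lop\theta\in C_c^\infty(0,T)$. Thus each $\xi_\varphi$ annihilates $\Lop Z_{T-\eta}$, so these functions form a finite-dimensional space. Since $\xi_\varphi'=\xi_{-\varphi'}$, one nonzero polynomial $P$ satisfies $P(d/dt)\xi_\varphi=0$ for all $\varphi$. Then $P(d/dt)\xi=0$ on $(0,T)$, and $\xi$ is an exponential polynomial.

Any $\omega,u\in C_c^\infty(0,T-L)$ define an element of $Z_T$ through \eqref{theta}. Testing with these gives \eqref{E} on $(0,T-L)$, hence on $\R$. So $\xi\in\E$. By the Hahn--Banach theorem, $\Lop Z_T$ contains every $g\in C_c^\infty(0,T)$ with $[g]=0$.

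Now let $g\in Y_T$ with $[g]=0$. We have $|g(t)|\le C\min\{t,(T-t)\rho(t)\}$. Cutting off near both endpoints and mollifying therefore gives $g_m\in C_c^\infty(0,T)$, bounded in $Y_T$, with $g_m\to g$ uniformly. After subtracting combinations of finitely many fixed test functions, with coefficients tending to zero, we may assume $[g_m]=0$. The sequence $\theta_m=\mathcal Rg_m$ is bounded in $Z_T$. Along a subsequence, $\omega_m$ converges uniformly and $u_m$ converges weakly-$*$ in $L^\infty$. By \eqref{theta}, $\theta_m$ converges pointwise to some $\theta\in Z_T$. Dominated convergence gives $\Lop\theta=g$.
\end{proof}

With each zero $r$ of $\hat\pi$ we associate the function
\begin{equation}\label{psi}
\psi(x)=\int_x^Le^{r(x-y)}\pi_1(y)\,dy,\qquad\text{which satisfies}\quad\psi'=r\psi-\pi_1,\quad\psi(0)=-\pi_0,\quad|\psi|\le C\pi_1.
\end{equation}
By Fubini's theorem, $\hat k(r)=\int_0^Lb\psi\,dx$.

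\begin{remark}\label{example}
Modes can be lost even for uniform repair times and smooth profiles. Let $n=L=1$ and $\mu=1/(1-x)$. The zeros of $\hat\pi$ are the nonzero roots of $\lambda e^{-r}=\lambda-\lambda r-r^2$. There are infinitely many, and $|\re r|=O(\ln|r|)$. By \eqref{psi}, $\psi(y/\im r)\to-\pi_0e^{\mathrm iy}$ uniformly on $[0,2\pi]$ as $\im r\to\infty$. So for a large root, $0$ lies inside a triangle whose vertices are values of $\psi$. A suitable positive combination $b\le1$ of three narrow smooth bumps then has $\int b\psi\,dx=0$.
\end{remark}

\subsection{Recovering the lost modes}
Because the lost modes are nonreal, waiting rotates them. As in \cite{CeC}, one nonlinear effect can therefore be reused in several directions. For $g\in Y_T$ let $E_g\subset\E^*$ be the span of all $[g(\cdot-\tau)]$, $\tau\in\R$.

\begin{prop}\label{rotate}
Let $g\in Y_T$ and $\tau_0\ge0$. There are finitely many delays $\tau_j\ge\tau_0$, at mutual distance at least $T$, such that every element of $E_g$ is a nonnegative combination of the $[g(\cdot-\tau_j)]$.
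\end{prop}
\begin{proof}
Choose $D\ge T$ so that the numbers $e^{-rD}$, $r\in\Sigma$, are distinct and nonreal. Consider the convex cone generated by $[g(\cdot-lD)]$ for integers $l\ge\tau_0/D$, and suppose it is not $E_g$. By separation there is $\xi\in\E$ such that $f(\tau)=\int\xi(t+\tau)g(t)\,dt$ is a nonzero exponential polynomial with $f(lD)\ge0$ for large $l$.

Collecting the dominant terms, we write $f(lD)=l^\alpha R^l(H(l)+o(1))$. Here $R>0$, and $H(l)=\sum c_jz_j^l$ is real, with $c_j\ne0$ and distinct $z_j\ne1$ of modulus one. The bounded sequence $H$ has Ces\`aro mean zero and $\liminf H\ge0$. Hence $|H|$, and then $H^2$, has mean zero. But the mean of $H^2$ is $\sum|c_j|^2>0$. So the cone equals $E_g$. Finitely many generators suffice to represent a basis of $E_g$ and its negative.
\end{proof}

In the spirit of \cite{Fr}, we call $g$ a \emph{variation} if for some $T$ there is a continuous curve $s\mapsto\theta_s\in Z_T$, defined for small $s\ge0$, with
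\[
\|\theta_s\|=O(s^{1/3}),\qquad\F(\theta_s)=sg+o(s)\quad\text{in }Y_T.
\]
The next proposition is the reason why no spectral hypothesis is needed.

\begin{prop}\label{variation}
For every $r\in\Sigma$ there is a variation $g$ with $\hat g(r)\neq0$.
\end{prop}
\begin{proof}
Suppose that $\hat g(r)=0$ for all variations. We shall deduce that $b\equiv0$. Write
\[
\langle\Theta\rangle=\int_\R e^{-rt}\int\Theta(x,t)\,\pi(dx)\,dt.
\]
Call $\theta$ a \emph{loop} if it belongs to some $Z_T$ and $\Lop\theta=0$. For a loop, the curve $\sqrt s\,\theta$ shows that $\frac12\int\theta^2d\pi$ is a variation. By polarization,
\begin{equation}\label{quad}
\langle\theta\tilde\theta\rangle=0\qquad\text{for all loops }\theta,\tilde\theta.
\end{equation}
If $z$ is bounded and has compact support in $[0,\infty)$, then $k*z$ is Lipschitz. So $(\omega,u)=(k*z,\pi*z)$ defines a loop $\theta^z$ through \eqref{theta}.

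\medskip
\emph{Step 1: $b$ extends continuously to $[0,L]$, and $\int V\,d\pi<\infty$.}
Let $B_\zeta(x)=\int_0^xb(s)e^{\zeta s}\,ds$, so that $|B_\zeta|\le e^{L|\re\zeta|}M$. The Laplace transform of $\theta^z(x,\cdot)$ is $\hat z(\zeta)e^{-\zeta x}(\hat k(\zeta)-\hat\pi(\zeta)B_\zeta(x))$. For smooth $z,\tilde z$, Parseval's formula and \eqref{quad} give
\[
\int_\R\hat z(\mathrm iy)\,\hat{\tilde z}(r-\mathrm iy)\,W(\mathrm iy)\,dy=0,
\]
where
\[
W(\zeta)=\int e^{-rx}\big(\hat k(\zeta)-\hat\pi(\zeta)B_\zeta\big)\big(\hat k(r-\zeta)-\hat\pi(r-\zeta)B_{r-\zeta}\big)\,d\pi.
\]
The function $W$ is entire and bounded on the imaginary axis. By a common translation, the identity extends to all $z,\tilde z\in C_c^\infty(\R)$. Therefore $W\equiv0$.

Let $\beta=b\psi\in L^1(0,L)$, with $\psi$ as in \eqref{psi}. We have $\int e^{-rx}d\pi=0$ and $\int e^{-rx}B_{r-\zeta}\,d\pi=\hat\beta(\zeta)$. Expanding $W\equiv0$ thus shows that
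\[
\hat k(\zeta)\,\hat\pi(r-\zeta)\,\frac{\hat\beta(\zeta)}{\hat\pi(\zeta)}\quad\text{is entire.}
\]
By Proposition \ref{linear}, $\hat\pi$ shares only finitely many zeros with $\hat k$. The zeros it shares with $\hat\pi(r-\cdot)$ satisfy $\re\zeta>\re r$, so by Proposition \ref{stab} they are also finite in number. Hence $\hat\beta/\hat\pi$ has finitely many poles.

The sum of the principal parts at these poles is the Laplace transform of $\chi\mathbf 1_{(0,\infty)}$ for a complex exponential polynomial $\chi$. A pole of order $m$ is a zero of $\hat\pi$ of order at least $m$, so $\int\chi(x-y)\,\pi(dy)=0$ for all $x$. Consequently $\pi*(\chi\mathbf 1_{(0,\infty)})$ vanishes outside $[0,L]$, and on $(0,L)$ it equals
\[
\beta_1(x)=-\int_x^L\chi(x-y)\pi_1(y)\,dy.
\]
By construction, $A=(\hat\beta-\hat\beta_1)/\hat\pi$ is entire.

We claim that $A=0$. An entire quotient of entire functions of exponential type is of exponential type (Lindel\"of's theorem; see \cite{Le}). In $\re\zeta\ge0$ the function $|\hat\pi|$ is bounded below, so $A$ is bounded there and tends to zero along the imaginary axis. For $y>0$ and $0<\eta<L$, positivity gives $\hat\pi(-y)\ge\pi((L-\eta,L))e^{(L-\eta)y}$, whence $|A(-y)|\le C_\eta e^{\eta y}$. Apply the Phragm\'en--Lindel\"of principle to $e^{\eta\zeta}A(\zeta)$, first in the two left quadrants and then in the left half-plane. It bounds this function there by $\sup_{\mathrm i\R}|A|$. Letting $\eta\to0$ and using Liouville's theorem proves the claim.

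We have shown that $b\psi=\beta_1$ almost everywhere, where $\psi,\beta_1\in C^1[0,L]$. At a zero of $\psi$ in $[0,L)$ we have $\psi'=-\pi_1\ne0$, and $\beta_1$ vanishes there because $b$ is locally bounded. Hence $b$ is continuous on $[0,L)$. Put $\Pi(x)=\int_x^L\pi_1\,dy$. As $x\to L$ we have $\psi/\Pi\to1$ and $\beta_1/\Pi\to-\chi(0)$, so $b$ has a finite limit. Finally, $b'\psi=\beta_1'-b\psi'$ is bounded near $L$. Thus $\int\Pi\,|db|<\infty$, which means $\int V\,d\pi<\infty$.

\medskip
\emph{Step 2: a cubic identity.}
Let $\theta\in Z_T$ be a loop and $q=\frac12\int\theta^2d\pi$. Let $v$ be the solution of the Volterra equation $\pi*v=-q$ that vanishes for $t\le0$. We claim that
\begin{equation}\label{cubic}
\big\langle\theta(x,t)\,v(t-x)+\tfrac16\theta^3\big\rangle=0.
\end{equation}
By Proposition \ref{rotate}, there are $c_j\ge0$ and delays $\tau_j\ge T$, at mutual distance at least $T$, with $[q]+\sum c_j[q(\cdot-\tau_j)]=0$. Consider the two loops
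\[
\theta_\pm=\pm\theta+\sum_j\sqrt{c_j}\,\theta(\cdot,\cdot-\tau_j).
\]
The summands live on nonoverlapping time intervals. Therefore $Q=\frac12\int\theta_\pm^2\,d\pi$ does not depend on the sign, and $[Q]=0$. Proposition \ref{linear} gives $\vartheta\in Z_{T'}$, for some $T'$, with $\Lop\vartheta=-Q$. Then
\[
\F\big(s^{1/3}\theta_\pm+s^{2/3}\vartheta\big)=s\int\big(\theta_\pm\vartheta+\tfrac16\theta_\pm^3\big)\,d\pi+O(s^{4/3}).
\]
Both coefficients of $s$ are variations. Subtracting their transforms at $r$ gives $\langle\theta\vartheta+\frac16\theta^3\rangle=0$.

Let $(\omega,u)$ be the data of $\vartheta$. Solve $\pi*z=u$ on $[0,T]$, and set $z=0$ elsewhere. On $[0,T]$, both $\omega-v$ and $k*z$ solve $\pi*w=k*u$, so they agree. Hence $\vartheta(x,t)-v(t-x)=\theta^z(x,t)$ for $t\le T$. Since $\langle\theta\theta^z\rangle=0$ by \eqref{quad}, we obtain \eqref{cubic}.

\medskip
\emph{Step 3: short pulses.}
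Put $b_0=b(0)$, $m_j=\int_0^Lb^j\pi_1\,dx$ and $\kappa=m_1/\pi_0$. Fix a nonzero $\varphi\ge0$ in $C_c^\infty(0,1)$, and let $\varphi_\eta(t)=\varphi(t/\eta)$. We take $\theta=\theta^z$ with $z=\varphi_\eta'/\pi_0$ and let $\eta\to0$. This loop vanishes for $t\ge2L+\eta$.

Since $\pi_1$ has bounded variation, $\|u-\varphi_\eta'\|_{L^1}=O(\eta)$. Since $b$ is bounded, $k$ is Lipschitz on $[0,\infty)$, so $\omega=\kappa\varphi_\eta+O(\eta)$ uniformly. Integrating by parts in \eqref{theta}, we find
\begin{equation}\label{pulse}
\theta(x,t)=(\kappa+b_0)\varphi_\eta(t-x)-b(x)\varphi_\eta(t)+e_\eta(x,t),
\end{equation}
where, uniformly in $(x,t)$,
\[
e_\eta(x,t)=\int_0^x\varphi_\eta(t-x+s)\,db(s)+O(\eta).
\]
The last integral extends over an interval of length at most $\eta$. Integration by parts bounds it by a constant times the oscillation of $b$ on that interval. By Step 1, therefore, $\sup|e_\eta|\to0$ and $\iint|e_\eta|\,d\pi\,dt=O(\eta)$.

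The first two terms in \eqref{pulse} are bounded and have $L^1(d\pi\,dt)$ norm $O(\eta)$. At $x=0$ their sum is $\kappa\varphi_\eta(t)$. For $x>0$ their supports overlap in a set of measure $O(\eta^2)$. Using $\int_0^Le^{-rx}\pi_1\,dx=-\pi_0$, we get for $j=2,3$
\begin{equation}\label{powers}
\langle\theta^j\rangle=\eta\,\big(\pi_0\kappa^j-\pi_0(\kappa+b_0)^j+(-1)^jm_j\big)\int\varphi^j\,dt+o(\eta).
\end{equation}
Likewise, $q=\frac12(\pi_0\kappa^2+m_2)\varphi_\eta^2+o(1)$ uniformly, and $\|q\|_{L^1}=O(\eta)$. As $\pi_1$ is bounded, Gronwall's inequality gives $v=-q/\pi_0+O(\eta)$ on $[0,2L+1]$. Hence
\begin{align}
\langle\theta(x,t)\,v(t-x)\rangle&=-\eta\,\frac{\pi_0\kappa^2+m_2}{2\pi_0}\big(\pi_0\kappa-\pi_0(\kappa+b_0)\big)\int\varphi^3\,dt+o(\eta)\nonumber\\
&=\eta\,\frac{b_0}{2}(\pi_0\kappa^2+m_2)\int\varphi^3\,dt+o(\eta).\label{mixed}
\end{align}
Substitute \eqref{powers}--\eqref{mixed} into \eqref{quad} and \eqref{cubic}. With $\pi_0\kappa=m_1$, this yields
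\[
m_2-2b_0m_1-\pi_0b_0^2=0,\qquad-m_3+3b_0m_2-3b_0^2m_1-\pi_0b_0^3=0.
\]
Since $\int_0^L\pi_1\,dx=1-\pi_0$, these two equations say that
\begin{equation}\label{moments}
\int_0^L(b_0-b)^2\pi_1\,dx=b_0^2,\qquad\int_0^L(b_0-b)^3\pi_1\,dx=b_0^3.
\end{equation}
Multiplying the first by $b_0$ and subtracting the second gives $\int_0^Lb\,(b_0-b)^2\pi_1\,dx=0$. So the continuous nonnegative function $b$ takes only the values $0$ and $b_0$, which forces $b\equiv b_0$. Now \eqref{moments} gives $b_0=0$. This contradicts admissibility.
\end{proof}

\begin{prop}\label{solve}
There is $T_*\ge L$ such that the following holds for each $T>T_*$. Let $\theta^0\in\widetilde Z_T$ and $g\in\widetilde Y_T$ satisfy $\F(\theta^0)-g\in Y_T$, and let $\delta=\|\theta^0\|+\|g\|$ be sufficiently small. Then there is $\theta\in\theta^0+Z_T$ with
\[
\F(\theta)=g,\qquad\|\theta\|\le C\delta^{1/3}.
\]
If $\Sigma=\emptyset$, we may take $T_*=L$, and $\|\theta\|\le C\delta$.
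\end{prop}
\begin{proof}
For each $r\in\Sigma$ choose a variation $g^r$ whose transform does not vanish at $r$. The spaces $E_{g^r}$ together span $\E^*$. Indeed, if $e^{-rt}$ occurs in $\xi\in\E$, then $e^{-r\tau}$ occurs in $\int\xi(t+\tau)g^r(t)\,dt$, so $\xi$ does not annihilate $E_{g^r}$.

Apply Proposition \ref{rotate} to the $g^r$ one after another. We obtain variations $g_1,\dots,g_m$ whose curves $\theta_{j,s}$ live on nonoverlapping subintervals of some $[0,T_*]$, and whose classes $[g_j]$ generate $\E^*$ as a convex cone. Taking positive and negative parts of the coordinates in a basis, we find continuous positively homogeneous functions $s_j\ge0$ on $\E^*$ with $\sum s_j(d)[g_j]=d$. For small $d$ put $\Theta(d)=\sum_j\theta_{j,s_j(d)}$. Since $\F$ is local in time,
\begin{equation}\label{Theta}
\|\Theta(d)\|=O(|d|^{1/3}),\qquad\|\F(\Theta(d))\|=O(|d|),\qquad[\F(\Theta(d))]=d+o(|d|).
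\end{equation}
If $\Sigma=\emptyset$, we simply take $T_*=L$, $d=0$ and $\Theta=0$.

Let $P$ be a bounded projection of $Y_T$ onto $\Lop Z_T$. For small $y\in\Lop Z_T$ set
\[
G(d,y)=\F\big(\theta^0+\Theta(d)+\mathcal Ry\big)-g.
\]
This belongs to $Y_T$, because adding an element of $Z_T$ does not change the values at $t=0$ and $t=T$. We have $\|G(d,0)\|\le C(|d|+\delta)$, and $\F'$ is close to $\Lop$ near zero. So for small $|d|$ and $\delta$, the map $y\mapsto y-PG(d,y)$ is a uniform contraction of a small ball. Its fixed point $y(d)$ is continuous in $d$ and satisfies
\[
PG(d,y(d))=0,\qquad\|y(d)\|\le C(|d|+\delta).
\]
By Proposition \ref{analytic},
\[
G(d,y)=\F(\Theta(d))+y+O\big((|d|^{1/3}+\|y\|)\|y\|+\delta\big).
\]
Since $[y]=0$, \eqref{Theta} gives $\big|[G(d,y(d))]-d\big|\le\frac12|d|+C_1\delta$ for small $|d|$ and $\delta$. By Brouwer's theorem, $d\mapsto d-[G(d,y(d))]$ has a fixed point in the ball $|d|\le2C_1\delta$. At this point $[G]=0$, so $G=PG=0$ by Proposition \ref{linear}. The function $\theta=\theta^0+\Theta(d)+\mathcal Ry(d)$ has the required properties.
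\end{proof}

\subsection{Proofs of Theorems \ref{main1}--\ref{main3}}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main2}]
Take $K=N+1$. Let $T_*$ be the largest of the times given by Proposition \ref{solve} for the $n$ states, and let $T=t_f>T_*$. We construct $\theta_n,\dots,\theta_1\in\widetilde Z_T$ in this order, with boundary values $\omega_i$, starting from $\omega_{n+1}=0$.

At step $i$ let $g=e^{\omega_{i+1}}-1\in\widetilde Y_T$. Let $\theta^0$ solve \eqref{transport} with $u=0$, initial value $\ln(\phi_i/p_i^*)$ and boundary value
\[
\Big(1-\frac{2t}{T-L}\Big)_+\ln\frac{a_{i-1}(0)}{a_{i-1}^*}.
\]
It vanishes for $t\ge(T+L)/2$. Since $a_{i-1}(0)=1-\sum_{j\ge i}\int\phi_j\,dx$, we have $\|\theta^0\|\le C\delta$. At $t=0$, both $\F(\theta^0)$ and $g$ equal $a_i(0)/a_i^*-1$. At $t=T$, both vanish. Proposition \ref{solve} gives $\theta_i\in\theta^0+Z_T$ with $\F(\theta_i)=g$ and
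\[
\|\theta_i\|\le C(\delta+\|\theta_{i+1}\|)^{1/3},
\]
where $\theta_{n+1}=0$. If state $i$ is not critical, the exponent is $1$.

Let $u_i$ be the control of $\theta_i$. For small $\delta$ we have $|u_i|\le\frac12$. The functions $p_i=p_i^*e^{\theta_i}$ and $a_{i-1}=a_{i-1}^*e^{\omega_i}$ satisfy \eqref{char} and \eqref{cascade}, so they form the solution. As $\theta_i(\cdot,T)=0$, parts (1) and (2) follow.

For (3), let $t_f<L$. By \eqref{char}, reaching $\vec p^{\,*}$ requires
\[
\ln\frac{\phi_n(x)}{p_n^*(x)}=\int_0^{t_f}b_n(x+s)u_n(s)\,ds\qquad\text{for a.e. }x\in(0,L-t_f).
\]
The right side is continuous in $x$. The left side can be chosen arbitrarily small with a jump.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Let first $n=1$, and fix $T>T_*$. Apply no effort until a time $t_1\ge L$. By Proposition \ref{stab}, for large $t_1$ the state at that time has $\delta\le Ce^{-\gamma t_1}$, uniformly in the initial distribution. Theorem \ref{main2} steers it to $\vec p^{\,*}$ at time $t_1+T$ with $\|u_1\|_{L^\infty}\le Ce^{-\gamma t_1/3}$. It therefore suffices to take $t_1=C\ln(1/\varepsilon)$ with $C$ large. Afterwards, zero effort keeps the system at $\vec p^{\,*}$.

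For general $n$, suppose that $a_i(t)=a_i^*$ from some time on, as is the case for $i=n$. By \eqref{char}--\eqref{cascade}, the pair $(a_{i-1},p_i)/a_i^*$ then solves the system with one repair state, failure rate $\lambda_i$, nominal repair rate $\mu_i+\Lambda_i$ and profile $b_i$. We steer this pair to its steady state using $u_i$ alone. This does not affect $p_j$ for $j>i$, and from then on $a_{i-1}=a_{i-1}^*$. After $n$ such stages the whole system is at $\vec p^{\,*}$.

It remains to bound the time from below. Take $i=n$. The function $\hat\pi$ has a zero $r$, for otherwise Hadamard's theorem would make it an exponential and $\pi$ a point mass. Start from the good state, $\phi_0=1$, and put
\[
y(t)=\int_0^L\psi(x)\Big(\frac{p_n(x,t)}{\pi_1(x)}-1\Big)\,dx.
\]
From \eqref{psi} and $a_n=1$ we obtain
\[
y(0)=-\frac1r,\qquad\dot y=ry-u_n\int_0^Lb_n\,\frac{\psi}{\pi_1}\,p_n\,dx.
\]
The last integral is bounded, because $p_n\le\lambda_ne^{-M/2}$ and $b_n\le M'$. Hence $y(t_f)=0$ forces $1/|r|\le C\varepsilon e^{|\re r|t_f}$, that is, $t_f\ge|\re r|^{-1}\ln(1/\varepsilon)-C$.
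\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
For $t\ge L$ we have $p_j(x,t)\le\lambda_j\exp(-\frac12\int_0^x\mu_j\,ds)$. So the $R_j$ are bounded, and by \eqref{adot} the $a_i$ are Lipschitz on $[L,\infty)$. They are also positive there. Indeed, if $a_{i-1}(t)=0$ with $t\ge L$, then $\dot a_{i-1}\ge-\Lambda_{i-1}a_{i-1}$ gives $a_{i-1}=0$ on $[0,t]$. Then $p_i(\cdot,t)=0$ and $a_i(t)=0$. By induction $a_n(t)=0$, which is false. For $t\ge2L$, the function $\ln(p_i/p_i^*)$ is therefore given by \eqref{theta} with $\omega$ Lipschitz on $[t-L,t]$. The integral in \eqref{theta} is Lipschitz in $x$, being a convolution of a bounded function with a function of bounded variation. Thus $\vec p(\cdot,t)\in\mathcal W$.

For the converse, Theorem \ref{main1} allows us to start from $\vec p^{\,*}$. Let $\vec p^{\,d}\in\mathcal W$ be the target, and put $h_i=\ln(p_i^d/p_i^*)$. Repeat the proof of Theorem \ref{main2} with $K=0$. This time let $\theta^0$ have zero control and zero initial value. Let its boundary value vanish at $t=0$, be linear on $[0,T-L]$, and equal $h_i(T-t)$ on $[T-L,T]$. Then $\theta^0(\cdot,T)=h_i$ and $\|\theta^0\|\le C\|h_i\|_{W^{1,\infty}}$. The target satisfies \eqref{BC} and has mass one, so $\F(\theta^0)$ and $g$ agree at $t=T$ as well as at $t=0$. If the norms $\|h_i\|_{W^{1,\infty}}$ are small, Proposition \ref{solve} gives efforts bounded by $\varepsilon$ that reach $\vec p^{\,d}$.
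\end{proof}

\section{Conclusion}\label{sec4}
We have shown that one small scalar effort per repair state, acting through any admissible profile, steers system \eqref{system}--\eqref{IC} exactly to its steady state. The proof does not locate the eigenvalues. It uses a Fredholm property of the mass balance, the oscillation of the lost modes, and the incompatibility of the two identities in \eqref{moments}. Our efforts are open-loop and depend on the initial distribution. We have not determined the threshold time in the critical case. Nor have we treated the case $n\ge2$ with the same effort $u_1=\dots=u_n$ in all states.

\section{Appendix}
\emph{Proof of \eqref{fredholm}.} We require $\theta$ to vanish at one chosen time on each characteristic. This expresses $\omega$ through future values of $u$, and $(\Lop\theta)'$ becomes a backward Volterra operator plus a compact one. A similar pairing of forward and backward convolutions appears in the continuous resultant of Gohberg and Heinig \cite{GH}.

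Fix $c$ with $1<c<T/(T-L)$. On the characteristic $t-x=\tau$ we choose the time
\[
\sigma(\tau)=T-c\,(T-L-\tau)_+\quad(0\le\tau\le T),\qquad\sigma(\tau)=0\quad(\tau<0).
\]
For $\tau\in[0,T]$ put $\ell(\tau)=\sigma(\tau)-\tau\in[0,L]$. On $[0,T-L]$ we have $\ell\ge\ell(0)>0$. For $0\le x,y<L$ and $0\le s,t\le T$,
\begin{align}
T-\sigma(t-x)&\le\frac{T}{T-L}\,(T-t),\label{geo1}\\
T-s&\le\frac{c}{c-1}\,(L-y)\qquad\text{if }y\le s\le\sigma(s-y).\label{geo2}
\end{align}
The first inequality uses $T-L-(t-x)\le T-t$ if $t\ge x$, and $t<L$ otherwise. The second is a rearrangement of $s\le T-c(T-L-s+y)$.

Let $U$ be the space of functions on $(0,T)$ with $\|u\|_U=\|u/\rho\|_{L^\infty}<\infty$. For $u\in U$ define $\theta=Ju$ by
\[
\theta(x,t)=\int_t^{\sigma(t-x)}b(x+s-t)\,u(s)\,ds.
\]
This solves \eqref{transport}. It vanishes at $t=T$, and at $t=0$ for $x>0$. Its boundary value is $\omega(\tau)=\int_0^{\ell(\tau)}b(y)u(\tau+y)\,dy$. In the following estimates, let $\|u\|_U\le1$.

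\medskip
\emph{Step 1: bounds on $\theta$.} We claim that
\begin{equation}\label{bound}
|\theta(x,t)|\le C\rho(t)(1+M(x)).
\end{equation}
This is clear if $K=0$, since $b$ is then bounded. Let $K=N+1$. If $\sigma(t-x)\le t$, then $|\theta|\le\rho(\sigma(t-x))M(x)$, and \eqref{geo1} applies. Otherwise let $t<s<\sigma(t-x)$ and $y=x+s-t$. By \eqref{geo2},
\[
\frac{L-x}{L-y}=1+\frac{s-t}{L-y}\le C\,\frac{T-t}{T-s}.
\]
Thus \eqref{B} gives $b(y)\rho(s)\le C\rho(t)(1+M(x))/(L-x)$. The interval of integration has length at most $L-x$, which proves \eqref{bound}.

If $x\le L-\eta$ and $T-t\le\eta/2$, then $\sigma(t-x)=T$, and we have the better bound
\begin{equation}\label{better}
|\theta(x,t)|\le V(L-\eta/2)\,(T-t)\,\rho(t).
\end{equation}

\emph{Step 2: the boundary value.} By \eqref{B} with $x=0$, or by bounded variation if $K=0$,
\begin{equation}\label{integrable}
\sup_{y<L}\,(L-y)^Kb(y)+\int_{(0,L)}(L-y)^K\,|db|(y)<\infty.
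\end{equation}
Moreover,
\begin{equation}\label{ratio}
\rho(\tau+y)\le C(L-y)^K\rho(\tau),\qquad0\le y\le\ell(\tau).
\end{equation}
For $y\le L/2$ this holds because $\rho$ is nonincreasing. For $y>L/2$ it follows from \eqref{geo2} and $T-\tau\ge y$.

By Fubini's theorem,
\[
\omega(\tau)=b(0)\int_\tau^{\sigma(\tau)}u\,ds+\int_{(0,L)}\Big(\mathbf 1_{\{y<\ell(\tau)\}}\int_{\tau+y}^{\sigma(\tau)}u\,ds\Big)\,db(y).
\]
The expression in parentheses is Lipschitz in $\tau$ with constant $C(L-y)^K$. Hence $\omega$ is Lipschitz, and $\omega'=-b(0)u+\mathcal Du$ almost everywhere, where
\[
(\mathcal Du)(\tau)=c\,\mathbf 1_{\{\tau<T-L\}}\,b(\ell(\tau))\,u(\sigma(\tau))-\int_{(0,\ell(\tau))}u(\tau+y)\,db(y).
\]
Give $U$ the equivalent norm $\|e^{\gamma t}u/\rho\|_{L^\infty}$. By \eqref{integrable}--\eqref{ratio}, the corresponding norm of $\mathcal D$ is at most
\[
Ce^{-\gamma\ell(0)}+C\int_{(0,L)}e^{-\gamma y}(L-y)^K\,|db|(y),
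\]
which tends to zero as $\gamma\to\infty$. So $\mathcal D$ is bounded on $U$ and has spectral radius zero. Together with \eqref{bound}, this also shows that $J\colon U\to\widetilde Z_T$ is bounded.

\medskip
\emph{Step 3: the Fredholm property.} Formula \eqref{deriv} gives
\[
(\Lop Ju)'=-\big(\pi_0b(0)+m_1\big)u+\pi_0\mathcal Du+\mathcal Cu,\qquad\mathcal Cu=\pi_1(0)\,\omega-\int_0^L\mu\pi_1\theta\,dx.
\]
Since $\pi_0b(0)+m_1>0$, the first two terms form an invertible operator on $U$.

Let $\mathcal C_\eta$ be defined like $\mathcal C$, with the integral restricted to $(0,L-\eta)$. By \eqref{bound}, $\mathcal C_\eta\to\mathcal C$ in operator norm as $\eta\to0$. Formula \eqref{theta} holds for $\theta$ when $\omega$ and $u$ are extended by zero to $t<0$. So $\mathcal C_\eta u$ is the sum of $\pi_1(0)\omega$ and of convolutions of $\omega$ and $u$ with fixed integrable kernels. For $\|u\|_U\le1$ these functions are bounded and equicontinuous on $[0,T]$. By \eqref{better}, $\mathcal C_\eta u/\rho$ tends to zero uniformly as $t\to T$. The Arzel\`a--Ascoli theorem shows that $\mathcal C_\eta$ is compact on $U$, and hence so is $\mathcal C$.

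Therefore $u\mapsto(\Lop Ju)'$ is a Fredholm operator on $U$. Let $U_0=\{u\in U:\omega(0)=0\}$. This closed subspace has codimension at most one, and $JU_0\subset Z_T$. Since differentiation maps $Y_T$ injectively into $U$, the bounded operator $\Lop J\colon U_0\to Y_T$ has a finite-dimensional kernel and a range of finite codimension. This proves \eqref{fredholm}.\hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem{AH1} D.~O. Adu and W.~Hu, Bilinear controllability of a simple reparable system, arXiv:2407.05009, 2024.
\bibitem{AH2} D.~O. Adu and W.~Hu, Well-posedness and bilinear controllability of a repairable system with degraded state, arXiv:2407.05014, 2024.
\bibitem{ACU} F.~Alabau-Boussouira, P.~Cannarsa and C.~Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, arXiv:2105.05732, 2021.
\bibitem{BMS} J.~M. Ball, J.~E. Marsden and M.~Slemrod, Controllability for distributed bilinear systems, \emph{SIAM J. Control Optim.} 20 (1982), 575--597.
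\bibitem{BL} K.~Beauchard and C.~Laurent, Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control, \emph{J. Math. Pures Appl.} 94 (2010), 520--554.
\bibitem{BM} K.~Beauchard and M.~Morancey, Local controllability of 1D Schr\"odinger equations with bilinear control and minimal time, \emph{Math. Control Relat. Fields} 4 (2014), 125--160.
\bibitem{BHM} N.~Boardman, W.~Hu and R.~Mishra, Optimal maintenance design for a simple reparable system, \emph{Proc. 58th IEEE Conf. Decision and Control} (2019), 3098--3103.
\bibitem{CeC} E.~Cerpa and E.~Cr\'epeau, Boundary controllability for the nonlinear Korteweg--de Vries equation on any critical domain, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 457--475.
\bibitem{CoC} J.-M. Coron and E.~Cr\'epeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths, \emph{J. Eur. Math. Soc.} 6 (2004), 367--398.
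\bibitem{Fr} H.~Frankowska, An open mapping principle for set-valued maps, \emph{J. Math. Anal. Appl.} 127 (1987), 172--180.
\bibitem{GH} I.~Gohberg and G.~Heinig, The resultant matrix and its generalizations, II: The continual analog of the resultant operator, \emph{Acta Math. Acad. Sci. Hungar.} 28 (1976), 189--209.
\bibitem{GLS} G.~Gripenberg, S.-O. Londen and O.~Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.
\bibitem{GA} P.~P. Gupta and S.~C. Agarwal, Cost function analysis of a 3-state repairable system, \emph{Microelectron. Reliab.} 24 (1984).
\bibitem{HMT} N.~Hegoburu, P.~Magal and M.~Tucsnak, Controllability with positivity constraints of the Lotka--McKendrick system, \emph{SIAM J. Control Optim.} 56 (2018), 723--750.
\bibitem{Hu} W.~Hu, Differentiability and compactness of the $C_0$-semigroup generated by the reparable system with finite repair time, \emph{J. Math. Anal. Appl.} 433 (2016), 1614--1625.
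\bibitem{HL} W.~Hu and J.~Liu, Optimal bilinear control of a reparable multi-state system, \emph{Internat. J. Control} 95 (2022), 851--866.
\bibitem{KK} I.~Karafyllis and M.~Krstic, Stability of integral delay equations and stabilization of age-structured models, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1667--1714.
\bibitem{Le} B.~Ya. Levin, \emph{Lectures on Entire Functions}, American Mathematical Society, 1996.
\bibitem{Ol} G.~Olive, Compactness-uniqueness method for null controllability, arXiv:2611.14790, 2026.
\end{thebibliography}

\end{document}
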